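# A Threshold for Closest Point Distribution Regression at Doubling Dimension Just Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramazanli showed that, under a meta-distribution of doubling dimension $d\ge1$, the closest of $m$ draws lies at expected distance $O(m^{-1/d})$ from the target. We study how far this can be improved for $n$-dimensional families with a Euclidean distance. If $d\le1+c/n$, the support must be an arc of bounded length, and the rate improves all the way to $1/m$. At $d=1+C(\log n)/n$ we construct a meta-distribution on which every procedure is polynomially slower than $1/m$. The same construction shows that, for every real $d>1$, the exponent $1/d$ has no improvement independent of $n$.

## I. Introduction

In distribution regression the covariates are probability distributions drawn from a meta-distribution $\Psi$, and the task is to predict a Lipschitz function $f$ at a new draw $P$. The method of Ramazanli [1] draws candidates until one is close to $P$, and then returns its label. Its cost is governed by

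$$R_m(\Psi)=\mathbb E\min_{i\le m}|P-P_i|,\qquad P,P_1,\dots,P_m\ \text{i.i.d. from }\Psi .$$

The theorem of [1] gives $R_m=O(m^{-1/d})$ when $\Psi$ has doubling dimension $d$.

For integer $d$, the uniform measure on a cube shows that this is sharp. For other $d$ one expects a fractal to do the same. However, the doubling condition in [1] has no multiplicative constant. It therefore controls the mass of arbitrarily thin annuli, and it is unclear which fractals can satisfy it.

We answer this near $d=1$. Let $d^*(n)$ be the supremum of those $d$ for which every $\Psi$ on $\mathbb R^n$ of doubling dimension $d$ has $R_m=O(1/m)$. We prove that

$$1+\frac cn\ \le\ d^*(n)\ \le\ 1+\frac{C\log n}{n}\qquad(n\ge2).$$

A curve can gain length by wiggling, but the annulus condition forces each wiggle to be almost orthogonal to the earlier ones. When $d-1\ll1/n$, the available directions run out. With slightly more room, we can reuse old directions and average out their effect with a suitable noise.

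## II. Related work

The condition without a constant is also used by Póczos et al. [2]. Kpotufe [3] allows a constant. Under that weaker condition, planar Koch curves attain $m^{-1/d}$ for $d$ arbitrarily close to $1$, so there is no threshold.

The closest geometric results concern densities. If $\lim_{r\to0}\Psi(B(x,r))/r^d$ is positive and finite almost everywhere, then $d$ is an integer (Marstrand [4]) and $\Psi$ is rectifiable (Preiss [5]). Del Nin and Merlo [6] extend the first statement to all planar norms, and Bate [7] classifies $1$-uniform metric spaces. We assume no finite density. David, Kenig and Toro [8] relate nearly optimal doubling to Reifenberg flatness. Our Lemma 1 is of that kind, but flatness alone does not bound length.

Our example starts from a finite-dimensional approximation of a Hilbert space helix, as in Kahane [9] and Talagrand [10], with coordinates reused as in Assouad [11]. Those constructions control distances, but not thin annuli. For annuli we adapt the martingale method for slices of random measures; see Shmerkin and Suomala [12]. The inverse-trace potential in Theorem 1 is familiar from [13].

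## III. Preliminaries

All distances are Euclidean. This covers distributions on $n$ letters with the $\ell_2$ or Hellinger distance. Conversely, a scaled copy of any bounded subset of $\mathbb R^n$ is a family of distributions on $n+1$ letters with the $\ell_2$ distance. Write $S=\operatorname{supp}\Psi$ and $\mu_x(r)=\Psi(B(x,r))$.

**Definition 1** ([1]). $\Psi$ has *doubling dimension* $d$ if, for every $x\in S$, we have $\mu_x(1)=1$ and $\mu_x(r)/r^d$ is nonincreasing in $r$.

Then $\mu_x$ is continuous on $(0,\infty)$. So spheres centered in $S$ are null, and there are no atoms unless $S$ is a point. We call $\Psi$ *$s$-regular* if $\mu_x(r)\asymp r^s$ for $x\in S$ and $r\le1$.

We use the following standard facts.

- A sequence of uniformly doubling pointed metric measure spaces, with unit balls of mass one, has a measured Gromov–Hausdorff convergent subsequence [14].
- A continuum of finite length is a Lipschitz image of an interval [15]. A finite union of such continua has $\mathcal H^1$-density one almost everywhere [16].
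- A nondegenerate locally connected continuum with no simple triod is an arc or a simple closed curve [17].

## IV. Main Results

**Problem setup:** A procedure sees $P$ and $m$ labeled draws from $\Psi$, and estimates $f(P)$ for an unknown $1$-Lipschitz $f$. We reveal the distributions exactly, which only strengthens lower bounds. The closest point rule has expected error at most $R_m$.

If $\Psi$ is $s$-regular, every procedure has worst-case expected error $\Omega(m^{-1/s})$. To see this, take a maximal $2r$-separated set $\{x_i\}\subset S$, with $r$ a small multiple of $m^{-1/s}$. Let $f(x)=\sum_i\pm(r-|x-x_i|)_+$ with random signs. With constant probability, $P$ lies within $r/2$ of some $x_i$ and no draw falls in $B(x_i,r)$. The sign of $f(P)$ is then unknown.

Averaging over $P$ is needed for any improvement: the density $d\,t^{d-1}$ on $[0,1]$ has rate $m^{-1/d}$ at the single point $0$.

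**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $\Psi$ on $\mathbb R^n$ has doubling dimension $d\le1+c/n$, then $S$ is a point or an arc of length at most $C$, and $R_m\le 2C/(m+1)$.*

*Proof.* We may assume that $d=1+\eta$ with $\eta=c/n$, and that $S$ is not a point. All constants in this proof are absolute. We state three lemmas, whose proofs follow this one.

For a curve $\gamma$ and $I=[t,u]$, define the *velocity* $v(I)=(\gamma(u)-\gamma(t))/(u-t)$ and the *speed* $\sigma(I)=|v(I)|$.

**Lemma 1.** *There is a homeomorphism $\gamma:[0,1]\to S$ carrying Lebesgue measure to $\Psi$. Each half of any interval $I$ has velocity $v(I)+o(\sigma(I))$ as $\eta\to0$, uniformly in $I$, $\Psi$ and $n$.*

To *normalize at* a dyadic interval $I$ is to rescale time (and mass with it) and space so that $|I|=\sigma(I)=1$.

**Lemma 2.** *Normalize at $I$. If $V$ is an interval of length $\delta\le100$ within distance $100$ of $I$, and $\ell=\log(2+1/\delta)$, then*

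$$|v(V)-v(I)|\le C\sqrt\eta\,\ell\,\delta^{-C\eta},\qquad|\langle v(V),v(I)\rangle-1|\le C\eta\,\ell^2\delta^{-C\eta}.\tag{1}$$

*If $x=\gamma(p)$ with $p$ within distance $10$ of $I$, and $1\le r\le r'\le3$, then*

$$\mu_x(r')-\mu_x(r)\le(2+C\eta)(r'-r).\tag{2}$$

Consider a chord of duration between $1$ and $10$ near $I$. By (1), its direction is within $C\sqrt\eta$ of $v(I)$. Moving its endpoints by time $\delta$ turns it by at most

$$C\sqrt\eta\,\delta^{2/3}.\tag{3}$$

If $I$ has original length at most $1/8$, one of its translates by $\pm4|I|$ lies in $[0,1]$. Call it $W$; by symmetry assume it is on the left. For $u\in I$ and $w\in W$, let $e(u,w)$ and $e'(u,w)$ be the unit vectors along $\gamma(u)-\gamma(\frac{u+w}2)$ and $\gamma(\frac{u+w}2)-\gamma(w)$. Let $U_k\ni u$ and $W_k\ni w$ be the dyadic intervals $k$ generations below $I$ and $W$.

**Lemma 3.** *Normalize at $I$, and put $\alpha=\langle e,v(U_k)\rangle$ and $\alpha'=\langle e',v(W_k)\rangle$. If both speeds are at most $30$ and $|\alpha-1|,|\alpha'-1|\le\eta^{0.4}$, then*

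$$\alpha+\alpha'\ge2-C\eta-C\eta^{0.4}|\alpha-\alpha'|.$$

For $u$ uniform in $I$, the sequence $v(U_k)$ is a martingale with symmetric increments of size at most $C\sqrt\eta\,\sigma(U_k)$. Say that it *exits* when $\sigma(U_k)/\sigma(I)$ leaves $(1/2,2)$. We prove the following by induction on $q$.

> $(*)$ For every dyadic $I$ with $|I|\le1/8$, an exit within $q$ generations has probability at most $1/10$.

The case $q=0$ is trivial. Assume $(*)$ for $q-1$. Fix a large constant $A$; the constant $c$ will be small in terms of $A$.

*Step 1: later increments are almost orthogonal to $e$.* Normalize at $I$, and take $u\in I$ and $w\in W$ independent and uniform. Let $e_l,e_l'$ be the values of $e,e'$ at the midpoints of $U_l,W_l$. Define the martingales

$$X_k=\sum_{l<k}\langle e_l,v(U_{l+1})-v(U_l)\rangle,\qquad X'_k=\sum_{l<k}\langle e'_l,v(W_{l+1})-v(W_l)\rangle .$$

Let $T$ be the first time that $|X_k|+|X_k'|\ge A\eta$, or one of the two speeds exceeds $20$, or $k=q$. By (3),

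$$\sum_{l<T}|\langle e-e_l,v(U_{l+1})-v(U_l)\rangle|\le C\eta,\tag{4}$$

and likewise for $W$. So for $k\le T$ we have $\alpha=1+X_k+O(\eta)$ and $\alpha'=1+X'_k+O(\eta)$. Lemma 3 applies and gives

$$X_k+X_k'\ge-C\eta-C\eta^{0.4}(|X_k|+|X_k'|).$$

Given the past, the two increments have independent symmetric signs. Applying this inequality to the outcome where both are nonpositive shows that both have size at most $CA\eta$.

Hence $Z=X_T+X_T'+C\eta$ lies in $[0,CA\eta]$ and has mean $C\eta$. Since $X$ and $X'$ are orthogonal,

$$\mathbb E(X_T^2+X_T'^2)\le\mathbb EZ^2\le CA\eta^2.\tag{5}$$

Thus the first stopping condition occurs with probability at most $C/A$. For the speed of $W_k$ to exceed $20$ by time $q$, two successive exits must occur by time $q-1$. By induction, this has probability at most $1/100$.

*Step 2: counting directions.* Put $\lambda=A\sqrt\eta$ and $N=40n+1$. Set $\tau_0=0$ and $x_i=v(U_{\tau_i})$. Let $\tau_{i+1}$ be the first later time at which the velocity is at distance at least $\lambda$ from $x_i$. Let $E$ be the event that $\tau_N\le q$ with no exit up to time $\tau_N$. On $E$, the vectors $z_i=(x_{i+1}-x_i)/\lambda$ have norm in $[1,2]$.

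On $E$, call $j<N$ *good* if there is a vector $y_j$ with

$$|y_j-x_j|\le C\sqrt\eta,\qquad\sum_{j\le i<N}\langle y_j,x_{i+1}-x_i\rangle^2\le CA^2\eta^2.$$

Apply Step 1 conditionally, starting from $U_{\tau_j}$, and try $y_j=|x_j|e$. By (5) and orthogonality, the squared increments of the stopped martingale $X$ between the times $\tau_i$ have expected sum at most $CA\eta^2$. Markov's inequality and (4) give

$$\mathbb P(E,\ j\text{ not good})\le C/A+1/100.\tag{6}$$

Suppose that $j$ and $j+1$ are both good, and put $b=(y_{j+1}-y_j)/\lambda$. Then

$$|b-z_j|\le C/A,\qquad\sum_{j<i<N}\langle b,z_i\rangle^2\le C/A^2 .$$

Let $Q_j=\mathrm{Id}+\sum_{j\le i<N}z_iz_i^\top$. The inequality $\langle b,Q_{j+1}^{-1}b\rangle\ge|b|^4/\langle b,Q_{j+1}b\rangle$ shows that $|Q_{j+1}^{-1}z_j|\ge1/2$ when $A$ is large. By the Sherman–Morrison formula,

$$\operatorname{tr}Q_{j+1}^{-1}-\operatorname{tr}Q_j^{-1}=\frac{|Q_{j+1}^{-1}z_j|^2}{1+\langle z_j,Q_{j+1}^{-1}z_j\rangle}\ge\frac1{20}.$$

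These differences are nonnegative for every $j$ and sum to at most $n$. So at most $20n$ of the $40n$ consecutive pairs are both good. On $E$, at least $10n\ge N/5$ indices are therefore not good, and (6) gives $\mathbb P(E)\le5C/A+1/20$.

The velocity martingale stopped at the first of $\tau_N$, $q$ and the exit time has variance at most $4N\lambda^2$. Hence an exit by time $\min(\tau_N,q)$ has probability at most $16N\lambda^2\le656A^2c$. Taking $A$ large and then $c$ small proves $(*)$.

*Step 3: length.* Restart the process at each exit. An exit multiplies the speed by at most $3$, and $i$ successive exits have probability at most $10^{-i}$. So the expected speed is bounded uniformly over generations. This expectation is the length of the inscribed dyadic polygon, so $S$ has length at most $C$.

The nearest neighbor distances of any $m+1$ points of $S$ sum to at most $2C$. Exchangeability gives the bound on $R_m$. ∎

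*Proof of Lemma 1.* Take a sequence of such measures with $\eta\to0$, in arbitrary dimensions. Rescale each at a point of its support and at a scale no larger than its diameter. A subsequence converges to a proper space $\mathcal X$ with a fully supported measure for which every $\mu_x(r)/r$ is nonincreasing. Its finite subsets are Euclidean, so $\mathcal X$ embeds isometrically in Hilbert space.

*$S$ is connected for small $\eta$.* Otherwise, rescale at a gap. The limit splits into two closed sets at distance $1$, attained at points $y_1,y_2$. Put $M_i=\mu_{y_i}(1)$, and assume $M_1\le M_2$. For $0<r\le1$,

$$M_1+rM_2\le M_1+\mu_{y_2}(r)\le\mu_{y_1}(1+r)\le(1+r)M_1 .$$

Equality holds throughout. So $M_1=M_2$, and $B(y_1,1+r)=B(y_1,1)\cup B(y_2,r)$ up to a null set. Thus $|z-y_1|=1+|z-y_2|$ almost everywhere on $B(y_2,1)$, and the same holds with the indices exchanged.

The measure on $B(y_1,2)$ therefore consists of two collinear uniform unit segments separated by a unit gap. At the midpoint $x$ of the first segment, $\mu_x(3/2)=M_1$ and $\mu_x(5/2)\ge2M_1$. This contradicts monotonicity.

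*Every limit is a uniform segment, ray or line.* By connectedness of $S$, the limit is not a point.

Suppose first that $\mathcal X$ has finite diameter $D=|y_1-y_2|$. Monotonicity shows that the mean distance to each $y_i$ is at most $D/2$. By the triangle inequality both bounds are equalities, so the measure is uniform on $[y_1,y_2]$.

Now suppose that $\mathcal X$ is unbounded. Monotonicity bounds $\mu_x(r)/r$ below on bounded sets. It also bounds it above, because a small ball lies in a thin annulus about another point. So the measure is $\theta\mathcal H^1$, with $\theta$ locally bounded above and below.

Every component of a closed ball in $\mathcal X$ reaches the boundary sphere, because the approximating supports are connected. Only finitely many of these components meet any smaller concentric ball. The density theorem and monotonicity therefore give

$$\mu_x(r)\le2\theta(x)r\quad\text{for almost every }x\text{ and all }r.\tag{7}$$

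Along any arc parametrized by length, $\theta$ thus dominates its centered averages. By mollification it has a concave representative, and (7) extends to all interior points of the arc.

The interior of an arc is open in $\mathcal X$. Indeed, suppose a point off the arc lies at a small distance $r$ from it, close to an interior point. It contributes mass of order $r$ to the ball of radius $2r$ about its nearest point on the arc. But the arc alone attains (7) up to $o(r)$.

So $\mathcal X$ contains no triod. It contains no simple closed curve either, since that would be a bounded component. The components containing a fixed point in larger and larger balls are thus arcs. Their union is an injective unit-speed curve $\kappa$, defined on $\mathbb R$ or on $[0,\infty)$.

In the first case, concavity makes $\theta$ constant along $\kappa$. Then (7) forces $B(\kappa(t),r)=\kappa([t-r,t+r])$ up to a null set, so $\mathcal X$ is a straight line.

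In the second case $\theta$ is nondecreasing along $\kappa$. Put $r=|\kappa(t)-\kappa(0)|$. The ball of radius $(r+t)/2$ about $\kappa(t)$ contains $\kappa([0,(3t+r)/2])$. So (7) gives $r/t\to1$ as $t\to0$. Near $\kappa(0)$ the space coincides with an initial arc of $\kappa$, by the finiteness of components above. Hence $\mu_{\kappa(0)}(r)\le\theta(0+)r$ for all $r$. Since also $\mu_{\kappa(0)}(r)\ge\int_0^r\theta$, the space is a uniform straight ray.

*Ordering $S$.* By compactness, at every $x\in S$ and scale $r\le\operatorname{diam}S$, the support and the measure are $o(1)$-close to a uniform interval in a line. Its direction $\nu(x,r)$ agrees, up to sign and $o(1)$, with the directions at comparable locations and scales. Fix the signs consistently at the top scale and propagate them downward. They then agree at all comparable locations and scales.

Write $x\prec y$ if $\langle y-x,\nu(x,|x-y|)\rangle>0$. Exactly one of $x\prec y$ and $y\prec x$ holds for distinct points. There is no three-cycle. If its longest side had length $r$, every side of length at least $r/10$ would point almost along $\nu(x,r)$, and the three sides could not sum to zero. So $\prec$ is a total order, and its rays are open.

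As $S$ is compact and connected and $\Psi$ has no atoms, $x\mapsto\Psi\{y:y\prec x\}$ is a homeomorphism onto $[0,1]$. Let $\gamma$ be its inverse.

If $x\prec z\prec y$, projecting at the largest of the three distances shows that $|z-x|\le2|y-x|$. The order interval from $x$ to $y$, with its measure, is therefore $o(1)$-close to the uniform segment $[x,y]$. Its midpoint by mass is within $o(|x-y|)$ of $(x+y)/2$, which is the claim about velocities. ∎

*Proof of Lemma 2.* Consider pairs of dyadic intervals that are parent and child, or adjacent and of equal length. Let $\varepsilon$ be the larger of $\eta$ and the supremum over such pairs of

$$|\log(\sigma(I')/\sigma(I))|+\angle(v(I),v(I'))^2 .$$

Lemma 1 gives $\varepsilon=o(1)$.

A nearby dyadic interval $k$ generations below $I$ has speed $e^{O((k+1)\varepsilon)}$, and makes an angle $O((k+1)\sqrt\varepsilon)$ with $v(I)$. Decomposing $V$ into dyadic intervals, boundedly many of each length, proves (1) with $\varepsilon$ in place of $\eta$.

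Write $\rho(t,u)=|\gamma(t)-\gamma(u)|$. The same estimate for ancestors of $I$ gives $\rho(t,u)\ge\frac12|t-u|^{1-C\varepsilon}$ when $t$ is near $I$ and $|t-u|\ge1$. So distant parts of the curve do not enter the balls used below.

We now show that $\varepsilon\le C\eta$. Let $\zeta$ denote any quantity of size at most $C\eta+o(\varepsilon)$.

Let $h\in[1/2,3]$ and $\rho_\pm=\rho(t,t\pm h)=h+O(\varepsilon)$. Near the times $t\pm h$, the distance from $\gamma(t)$ has outward slope $1+o(1)$ over steps of length at least $\varepsilon^2$. Shorter steps change it by $O(\varepsilon^2)$. So for $r=\min(\rho_+,\rho_-)$,

$$\frac{\mu_{\gamma(t)}(r)}r=\frac{2h-|\rho_+-\rho_-|+o(\varepsilon)}r=\frac{4h}{\rho_++\rho_-}+o(\varepsilon).$$

For $(h,h')=(\frac12,\frac32)$ or $(1,2)$, the doubling condition then gives

$$\frac{\rho(t-h',t)+\rho(t,t+h')}{h'}\ge\frac{\rho(t-h,t)+\rho(t,t+h)}h-\zeta,\tag{8}$$

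whenever these times lie in the parameter interval. At an endpoint, the same argument gives $\rho(0,h')/h'\ge\rho(0,1)-\zeta$ for $h'=2,3$.

On a dyadic grid, put $s_i=\rho(i,i+1)$ and $c_i=s_{i-1}+s_i-\rho(i-1,i+1)$. The defect $c_i$ is comparable to the squared angle at $i$. Let $\Delta$ be the supremum of $|\log(s_i/s_{i-1})|$ over all grids.

Applying (8) with $t=i-1$ and $(h,h')=(1,2)$ gives $c_i\le2\Delta+\zeta$ for $i\ge3$. The endpoint inequality gives $c_1,c_2\le3\Delta+\zeta$. Hence $\varepsilon\le C\Delta+\zeta$.

Next apply (8) with $t=i+\frac12$ and $(h,h')=(\frac12,\frac32)$. With the triangle inequality this gives

$$s_{i-1}+s_{i+1}\ge2s_i-\zeta .$$

Also $s_1\ge s_0-\zeta$, and symmetrically at the other end.

Choose two adjacent cells whose logarithmic ratio is at least $\Delta/2$, say increasing to the right, and fix a large integer $k$. The successive differences remain at least $\Delta/2-\zeta$ for the next $3\cdot2^k$ cells. If the curve ends within these cells, then $\Delta\le\zeta$.

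Otherwise these cells contain two adjacent dyadic intervals of length $2^k$. Their average values of $s_i$ differ by at least $2^{k-1}\Delta-\zeta$. By the bound on the defects, their speeds differ from these averages by at most $Ck\Delta+\zeta$. So

$$\Delta\ge(2^{k-1}-Ck)\Delta-\zeta,$$

and again $\Delta\le\zeta$.

Thus $\varepsilon\le C\eta+o(\varepsilon)$, which proves (1). It follows that $\mu_x(r)\le(2+C\eta)r$ for $r\in[1,3]$. Finally, $\mu_x(r')\le(r'/r)^{1+\eta}\mu_x(r)$ gives (2). ∎

*Proof of Lemma 3.* Let $h=2^{-k}$. Choose $x=\gamma(p)$ between the two intervals, at equal distance $r$ from the images of their inner endpoints. By (1), $|p-(u+w)/2|\le h+C\eta$. Write the distances from $x$ to the images of the outer endpoints as $r+bh$ and $r+b'h$.

The number $b$ is an average of $\langle e^*,v(U_k)\rangle$, where $e^*$ runs over the unit vectors from $x$ to the chord of $U_k$. By (1) and (3),

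$$|\langle e^*-e,v(U_k)\rangle|\le C\eta+C\sqrt\eta\,(h+\eta)^{2/3}\min(1,\sqrt\eta\,h^{-1/3})\le C\eta .$$

Here the first term bounds $|\langle e^*-e,v(I)\rangle|$. So $b=\alpha+O(\eta)$, and likewise $b'=\alpha'+O(\eta)$.

Now apply (1) at $U_k$ and at $W_k$. On each subinterval of length at least $\eta h$, the distance from $x$ has outward slope $1+O(\eta^{0.4})$. On shorter subintervals it changes by $O(\eta h)$.

Suppose $b\le b'$; the other case is symmetric. The annulus with radii $r-C\eta h$ and $r+(b+C\eta)h$ contains $\gamma(U_k)$. It also contains $\gamma(W_k)$, except for mass at most $(1+C\eta^{0.4})(b'-b)h+\eta h$. By (2),

$$2-(1+C\eta^{0.4})(b'-b)-\eta\le(2+C\eta)(b+C\eta).$$

Rearranging proves the lemma. ∎

We now show that Theorem 1 is nearly best possible.

**Theorem 2.**

*(a) For all large $n$, there is an $s$-regular $\Psi$ on $\mathbb R^n$ of doubling dimension $d$, with*

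$$1+\frac{\log n}n\le s<d\le1+\frac{C\log n}n .$$

*(b) For all $1<s<d$, there is an $s$-regular $\Psi$ of doubling dimension $d$ on some $\mathbb R^n$.*

Part (a) gives the upper bound on $d^*(n)$; for bounded $n\ge2$, use a square. In part (b), Marstrand's theorem rules out $s=d$ unless $d$ is an integer.

*Proof.* **The model.** Fix $H\in(1/2,1)$ and an integer $M\ge1$. Put $a=1-H$, $\omega_l=2^{l/M}$ and

$$\Phi(u)=\sum_{l\in\mathbb Z}2\omega_l^{-2H}(1-\cos\omega_lu).$$

This function is $C^1$ on $(0,\infty)$. It satisfies $\Phi(2u)=2^{2H}\Phi(u)$ and $\Phi(u)\asymp(M/a)u^{2H}$. Moreover,

$$u\Phi'(u)-2H\Phi(u)=u^{2H}\sum_l\psi(\omega_lu),\qquad\psi(z)=z\frac{d}{dz}\big[2z^{-2H}(1-\cos z)\big].$$

We have $|\psi(z)|\le C(az^{2a}+z^2)$ for $z\le1$, and $|\psi(z)|\le Cz^{1-2H}$ for $z\ge1$. Also $\int_0^\infty\psi(z)\,dz/z=0$. Hence

$$u\Phi'(u)\ge(2H-\beta)\Phi(u),\tag{9}$$

where $\beta\le Ca$ if $H\ge3/4$. For fixed $H$, Riemann sums give $\beta\to0$ as $M\to\infty$. We assume $\beta\le1/2$.

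**The curve.** For an integer $L$, set

$$K=2^{aL},\qquad G=C_0L,\qquad J=10G,\qquad n=(2M+100)J.$$

The large integer $C_0$, and the other constants below, depend only on a lower bound for $2H-1$. We choose $L$ so that $K$ exceeds a large fixed power of $n$; in particular $n\ge1/a$. From now on, $\lesssim$ hides a factor $Cn^C$, and $o(1)$ means $\lesssim K^{-1/100}$.

Let $\|z\|$ be the distance from $z$ to $\mathbb Z$. Fix $1$-periodic Lipschitz functions $\varphi,\chi$ with values in $[0,1]$ such that:

- $\varphi=1$ for $\|z\|\le0.01$, and $\varphi=0$ for $\|z\|\ge0.02$;
- $\chi=0$ for $\|z\|\le0.05$, and $\chi=1$ for $\|z\|\ge0.1$.

For $j\ge0$ and $0\le p<100$, put $\varphi_{j,p}(t)=\varphi(2^jt-p/100)$, and define $\chi_{j,p}$ likewise.

We use $MJ$ complex coordinates and $100J$ real coordinates $i=(j\bmod J,p)$. For each $k\ge0$ we will choose a *phase* in $(\mathbb R/\mathbb Z)^{100J}$ at each node of $2^{-k}\mathbb Z$. Interpolate each coordinate linearly between consecutive nodes, with increment in $[0,1)$, to obtain $\vartheta_{k,i}(t)$. Put $\xi_{k,i}(t)=4\|\vartheta_{k,i}(t)\|-1$.

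The curve $\Gamma:[0,1/4]\to\mathbb R^n$ is the sum of the following terms.

| Type | Term | Coordinate | Level |
|---|---|---|---|
| helix | $\omega_l^{-H}(e^{\mathrm i\omega_lt}-1)$ | $l\bmod MJ$ | $l/M$, for $l\in\mathbb Z$ |
| marker | $K^{-0.1}2^{-jH}\varphi_{j,p}(t)$ | $i=(j\bmod J,p)$ | $j\ge0$ |
| strong noise | $K^{-0.6}2^{-kH}\chi_{j,p}(t)\xi_{k,i}(t)$ | $i=(j\bmod J,p)$ | $k\in[j+L,j+5G]$ |
| weak noise | $2^{-2aG}2^{-kH}\xi_{k,i}(t)$ | every $i$ | $k\ge0$ |

Call $j$ the *owner* of a marker or strong noise term. The four types have *weights* $1$, $K^{-0.1}$, $K^{-0.6}$ and $2^{-2aG}$. The measure $\Psi$ is the image of the uniform law under $\Gamma$, scaled to have diameter at most one.

**One center and one scale.** Fix $t_0$ and $j\ge0$, and put $x=\Gamma(t_0)$. We treat $t>t_0$; the other side is handled simultaneously in the same way. Multiply time by $2^j$ and space by $2^{jH}$. The *window* consists of the parameters $t$ with $1/8\le t-t_0\le1/2$.

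The *gap* of a term is its level minus $j$. On the window, the increment $Y$ from $t_0$ of a term of gap $g$ and weight $w$ satisfies

$$|Y|\le Cw\min(2^{-gH},2^{ga}),\qquad\operatorname{Lip}Y\le Cw2^{ga}.\tag{10}$$

Of any two helix terms in the same coordinate, one has $|g|\ge J/2$. So for every choice of phases,

$$|\Gamma(t)-\Gamma(t_0)|^2=(1+o(1))\Phi(t-t_0).\tag{11}$$

This holds at all scales, so $\Psi$ is $(1/H)$-regular.

Put $k_0=j+L-4$. For $k\ge k_0$, obtain $\Gamma^k$ from $\Gamma$ by replacing all functions $\xi_{k',i}$ with $k'\ge k$ by independent random constants, uniform on $[-1,1]$. Let $F_k(y)$ be the integral over the window of the probability density of $|\Gamma^k(t)-x|^2$ at $y$. The following two lemmas are proved below.

**Lemma 4.** *For $g=k-j\ge L-4$, the density of $|\Gamma^k(t)-x|^2$ is at most $C2^{g-0.3ag}$. It is $2^{Cg}$-Lipschitz in $y$, and under translations of $x$ of size at most $K^{-1}$. For any phases, and $y=\Phi(u)$ with $1/7\le u\le3/7$,*

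$$F_{k_0}(y)\le(1+o(1))\frac{u}{(2H-\beta)y}.\tag{12}$$

**Lemma 5.** *Put $\delta_g=2^{-ag/100}$. Given the phases below level $k$, those of level $k$ can be chosen so that*

$$F_{k+1}(y)\le(1+2\delta_g)F_k(y)+2\delta_g .$$

*This holds simultaneously for all $j\ge0$ with $g=k-j\ge L-4$, all $t_0$ and $y$, and every $x$ that equals $\Gamma(t_0)$ for some completion of the given phases.*

Choose the phases level by level using Lemma 5. Since $\sum_{g\ge L-4}\delta_g=o(1)$, the bound (12) holds for every $F_k$. Since $\Gamma^k\to\Gamma$ uniformly, the bound passes to the image of Lebesgue measure on the window under $|\Gamma(t)-x|^2$.

Return to the original units. Let $V(y)$ be the Lebesgue measure of $\{t>t_0:|\Gamma(t)-x|^2\le y\}$. By (9) and (11), the values of $y$ in (12) are attained only inside the corresponding window. As $j$ varies, their ranges overlap and cover all attained positive values. So $V$ is locally Lipschitz on $(0,\infty)$, and $V'$ obeys (12).

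If $y=\Phi(u)$ is attained, then (9) and (11) also give $V(y)\ge(1-o(1))u$. Beyond the attained values, $V'=0$. Therefore

$$yV'(y)\le\frac{1+o(1)}{2H-\beta}V(y).$$

Adding the two sides and putting $y=r^2$ shows that $\Psi$ has doubling dimension

$$d=\frac{2+o(1)}{2H-\beta}.$$

For (a), take $M=1$, small $a$, and $L=\lceil Ca^{-1}\log(1/a)\rceil$, so that the $o(1)$ term is at most $a$. Then $s\ge1+a$ and $d\le1+Ca$, in dimension $O(a^{-1}\log(1/a))$. Given the ambient dimension $n$, let $a$ be a large constant multiple of $(\log n)/n$.

For (b) with $1<s<2$, put $H=1/s$, and take first $M$ and then $L$ large. For other $s$, use a cube, or the product of such a curve with a cube. Doubling dimensions add under products. Indeed, Definition 1 gives

$$\int h(|z-x|/\lambda)\,d\Psi(z)\ge\lambda^d\int h(|z-x|)\,d\Psi(z)$$

for nonincreasing $h\ge0$ and $\lambda\le1$, and this can be applied to each factor in turn. ∎

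*Proof of Lemma 4.* Choose $p$ with $\|2^jt_0-p/100\|\le1/200$, in the original time units, and let $i=(j\bmod J,p)$. Then $\varphi_{j,p}(t_0)=1$, while $\varphi_{j,p}=0$ and $\chi_{j,p}=1$ on the window. By (10), for all values of the noise,

$$\tfrac12K^{-0.1}\le|\Gamma_i^k(t)-x_i|\le2K^{-0.1}.$$

This coordinate contains two independent uniform summands of width at least $w$. For $g<5G$, strong noise gives $w=cK^{-0.6}2^{-gH}$. For $g\ge5G$, weak noise gives $w=c2^{-2aG}2^{-gH}$. So the density of the coordinate is at most $C/w$, with Lipschitz constant at most $C/w^2$.

Square the coordinate difference and add the other squared differences, which are independent of it. The resulting density is at most $CK^{0.1}/w\le C2^{g-0.3ag}$. The Lipschitz bounds follow from the same change of variables, with an absolute constant in the exponent.

To prove (12), delete from $\Gamma^{k_0}(t)$ all terms of gap greater than $G$. They are independent of the retained randomness and have total size $\lesssim2^{-GH}$. So $F_{k_0}$ changes by $\lesssim2^{CL-GH}=o(1)$ if $C_0$ is large.

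Now fix the remaining random constants. The squared distance becomes

$$D(t)=\Big|E+\sum_\alpha Y_\alpha(t)\Big|^2 .$$

Here $E$ is a constant vector with $|E|\lesssim2^{-GH}$, and $Y_\alpha$ is a retained term minus its contribution to $x$. Each $Y_\alpha$ still obeys (10), so $D=\Phi(t-t_0)+o(1)$.

We claim that $D'=\Phi'(t-t_0)+o(1)$ almost everywhere. The squares of the helix terms contribute $\Phi'$, with error $\lesssim2^{-G(2H-1)}$. Products with $E$ satisfy the same error bound. The other contributions to $D'$ are as follows.

1. *Distinct helix terms in one coordinate, or terms with different owners in one coordinate.* One factor has gap at most $-4G$, and the other has gap at most $G$. The total is $\lesssim2^{-3aG}$.

2. *Products involving weak noise.* The total is $\lesssim2^{-2aG}2^{aG}$.

3. *Terms with a common owner $j'\ge j-4$.* All their noise functions have been replaced by constants. Each factor therefore obeys (10) with gap $j'-j$ and weight $K^{-0.1}$. As $a<H$, the total is $\lesssim K^{-0.2}$. The squares of all other markers satisfy the same bound.

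4. *A marker and strong noise with a common owner $j'<j-4$.* The supports of $\varphi$ and $\chi$ are at least $0.03$ apart, and $2^{j'-j}/2<0.03$. So one factor vanishes identically.

5. *Two strong noise terms with a common owner $j'<j-4$.* A noise function that has not been replaced has gap less than $L$. The total is $\lesssim K^{-1.2}2^{aL}=K^{-0.2}$.

This proves the claim. By (9), $D$ is increasing. Where $D(t)=\Phi(u)=y$, we have $t-t_0=(1+o(1))u$ and

$$D'(t)\ge(1-o(1))(2H-\beta)y/u .$$

Changing variables and averaging over the random constants gives (12). ∎

*Proof of Lemma 5.* By the Lipschitz bounds in Lemma 4, it suffices to treat a $2^{-Cg}$-net of the triples $(t_0,x,y)$, at the cost of an additive error $\delta_g$. Call each such triple a *test* of gap $g$.

A test involves at most $2^g$ consecutive cells of the level-$k$ grid. Each cell is involved in at most $2^{Cng}$ tests of gap $g$. A union bound over all tests would lose a factor depending on $k$, so we choose the phases in blocks.

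For a given test, write $F_{k+1}=\sum_cZ_c$ and $F_k=\sum_cm_c$ as sums over cells. The number $Z_c$ depends only on the two phases at the ends of $c$. By Lemma 4,

$$0\le Z_c\le2^{-ag/4}.$$

Under a common shift of these two phases, $Z_c$ is $2^{Cg}$-Lipschitz. Its average over a uniform common shift is exactly $m_c$, because the shift makes $(\xi_{k,i}(t))_i$ uniform on the cube for each $t$.

We use the Chernoff bound in the following form. For independent variables $Z\in[0,B]$ and $0<\delta\le1$,

$$\mathbb P\Big(\sum Z>(1+\delta)\sum\mathbb EZ+zB/\delta\Big)\le e^{-z}.\tag{13}$$

Let $\Lambda=\lceil100/a\rceil$. A block of *rank* $r\ge0$ is a dyadic group of $2^{\Lambda^r}$ consecutive nodes. For a block $Q$, let $Z_Q$ and $m_Q$ be the sums over cells with both ends in $Q$.

For a test of gap $g$, define $r$ by $\Lambda^{r+1}\le g<\Lambda^{r+2}$, and write $\delta=\delta_g$. Every block of rank $r$ has $Z_Q\le B_1:=2^{-0.24ag}$. We arrange that, under every common shift of the phases in $Q$,

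$$\begin{aligned}Z_Q&\le(1+\delta)m_Q+B_2&&\text{if $Q$ has rank }r+1,\\ Z_Q&\le(1+2\delta)m_Q+B_3&&\text{if $Q$ has rank }r+2,\end{aligned}$$

where $B_2=Cn^2gB_1/\delta$ and $B_3=Cn^2gB_2/\delta^2$.

Choose the phases in blocks of rank $0$ arbitrarily, and proceed by increasing rank. To build a block, give its sub-blocks independent uniform shifts. This preserves all properties already arranged.

Fix a test and a common shift. The sub-block sums are independent. The cells joining consecutive sub-blocks form two families of independent variables, according to parity. All these variables have the required means.

At rank $r+1$, apply (13) to these three families with $B=B_1$. At rank $r+2$, a sub-block $Q'$ with $m_{Q'}\ge B_2/\delta$ already satisfies $Z_{Q'}\le(1+2\delta)m_{Q'}$. Every other variable is at most $3B_2/\delta$, so (13) applies again.

Take $z=Cn^2g$. At either rank the block has at most $2^{\Lambda g}$ nodes. Hence there are at most $2^{Cn^2g}$ pairs consisting of a test of gap $g$ and a point of a $2^{-Cg}$-net of common shifts. If the constant in $z$ is large, their total failure probability is at most $2^{-g}$. Summing over $g$ shows that a successful choice exists. The Lipschitz bound extends it to all common shifts, with the error absorbed in $B_2$ or $B_3$.

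Finally, a test meets at most two blocks of rank $r+2$, and one cell joining them. Since $2^{ag}\ge K/4$ exceeds a large power of $n$,

$$2B_3+2^{-ag/4}\le Cn^4g^22^{-0.21ag}\le\delta_g .$$

Adding the error from the net of tests proves the lemma. ∎

## V. Conclusion

For Euclidean families of dimension $n$, the closest point rate of [1] improves to $1/m$ throughout $1\le d\le1+c/n$. At $d=1+C(\log n)/n$ no procedure can guarantee that rate, and as $n$ grows the exponent $1/d$ becomes optimal for every fixed $d>1$. A factor $\log n$ remains between our two bounds on $d^*(n)-1$. The proofs use the inner product, so the corresponding question for total variation distance is not settled here.
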